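\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{The Exponential Cost of a Common C/F Splitting\\ in Optimal Nonsymmetric AMG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical algebraic multigrid (AMG), interpolation and restriction contain an identity block on one shared set of coarse points. For Hermitian positive definite problems, optimal interpolation can always be put in this form with weights of modulus at most one. We show that the optimal theory for nonsymmetric problems loses this property, and we determine the loss up to a universal constant in the exponent. Consider Richardson relaxation, coarsening by two, and diagonalizable matrices with optimal convergence factor at most $1/2$. Let the optimal coarse-grid projection have Euclidean norm at most $K$, and let the eigenvector basis have condition number at most $2K^2$. We allow a fraction $\eps$ of additional coarse points, and measure a classical method by the norm of its transfer operators times its accumulated energy-norm error. For every fixed $K>1$, the best achievable value is, in the worst case, between $K^{(1/e-o(1))/\eps}$ and $K^{(1+o(1))/\eps}$ as $\eps\to0$. For $K=1$ it is $O(\eps^{-3})$. The constant $1/e$ can be replaced by one that tends to $1$ as $K\to\infty$. The lower bound covers all splittings and all weights, and it comes from real banded matrices that can be arbitrarily close to symmetric positive definite ones. The obstruction also appears when error and residual norms are controlled together, but it does not affect the spectral radius.
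\end{abstract}

\section{Introduction}\label{sec:intro}
Algebraic multigrid (AMG) \cite{RS} solves a nonsingular linear system
\begin{equation}
Ax=f,\qquad A\in\mathbb C^{n\times n},
\end{equation}
by alternating a relaxation $M$ with a correction computed on a smaller space. Given interpolation $P$ and restriction $R$, one two-grid cycle multiplies the error by
\begin{equation}\label{eq:E}
E=(I-\Pi)(I-M^{-1}A),\qquad \Pi=P(RAP)^{-1}RA .
\end{equation}

For Hermitian positive definite (HPD) problems, the best interpolation with $n_c$ columns is spanned by generalized eigenvectors of $A$ and the symmetrized relaxation \cite{BCKFH}. Ali et al.\ \cite{Ali} carried this construction over to nonsymmetric and indefinite matrices. They build $P_\sharp$ and $R_\sharp$ from the right and left eigenvectors of the pencil $(A,M)$ that relax most slowly, and obtain $\rho(E)=|1-\lambda_{n_c+1}|$. Krzysik, Southworth and Wimmer \cite{KSW} then proved that this pair is optimal among all transfer operators in a family of norms that includes a generalized energy norm. Nabben and Rooch \cite{NR1,NR2} have since treated general inner products and V-cycles.

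These optimality results concern the ranges of $P$ and $R^*$. Many nonsymmetric solvers, among them root-node AMG \cite{MOSS} and approximate ideal restriction \cite{MRS}, impose more structure. They split the unknowns into coarse points $C$ and fine points $F$, and use
\begin{equation}\label{eq:classical}
P=\begin{bmatrix}W\\ I\end{bmatrix},\qquad R=\begin{bmatrix}Z& I\end{bmatrix},
\end{equation}
with both identity blocks on the same set $C$. In the HPD case, Brannick et al.\ \cite{BCKFH} pass from the optimal range to the form \eqref{eq:classical} by a change of coarse basis, and a suitable $C$ makes every weight at most one in modulus. This step is what makes the optimal rate a benchmark for classical AMG. The form \eqref{eq:classical} of $P$ also motivates \cite{Ali}, where the generalized rate is proposed as a target for reduction-based solvers. Now, however, one set $C$ has to serve two different subspaces. We are not aware of earlier bounds on what this requires.

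We show that it can require exponentially large weights, however small the angle between the two subspaces is. Let $K$ bound the Euclidean norm of the optimal coarse-grid projection. Among all pairs \eqref{eq:classical} with $|C|\le(1+\eps)n_c$, minimize
\[
\max\{\|P\|,\|R\|\}\cdot\sum_{k\ge0}\|E^k\|_{N},
\]
where $\|\cdot\|_N$ is the energy norm from \cite{KSW}. Let $\beta_K(\eps)$ be the worst value of this minimum over a class of problems, of all sizes, with Richardson relaxation, $n_c=n/2$, well-conditioned eigenvectors and optimal factor at most $1/2$. Our main result, Theorem~\ref{thm:main}, is that for every $K>1$,
\begin{equation}\label{eq:headline}
\max\Bigl\{\frac{\log K}{e},\ \log\sqrt{K^2-1}\Bigr\}
\le\liminf_{\eps\to0}\eps\log\beta_K(\eps)
\le\limsup_{\eps\to0}\eps\log\beta_K(\eps)\le\log K,
\end{equation}
whereas $\beta_1(\eps)=O(\eps^{-3})$. The lower bound allows $W$ and $Z$ to be dense and unrelated to eigenvectors. It therefore limits the form \eqref{eq:classical} itself.

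Several of our tools are borrowed. Row selection for one subspace by maximal volume is classical \cite{GTZ}, and we also use the restricted invertibility theorem of \cite{SS,MSS}. Our averaging argument for two subspaces adapts volume sampling \cite{DRVW,AB}. The simplest of our examples uses the familiar exponential ill-conditioning of bidiagonal Toeplitz matrices \cite{RT}. That example works only for $K>\sqrt2$. To reach every $K>1$ we use random blocks, together with the triangularization of rotation-invariant matrix products found in \cite{Newman}. The main point there is to obtain growth in many directions for every choice of coarse points at once.

Section~\ref{sec:classical} describes the classical form in terms of subspaces, and Section~\ref{sec:review} recalls the optimal theory. Section~\ref{sec:subspaces} contains the linear algebra, which Section~\ref{sec:main} applies to two-grid convergence. Section~\ref{sec:examples} works out explicit examples, and Section~\ref{sec:conc} concludes.

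\section{Transfer operators in classical form}\label{sec:classical}
Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. For $C\subseteq\{1,\dots,n\}$, we write $x_C$ and $X_C$ for the entries and rows indexed by $C$. A pair $(P,R)$ is \emph{classical on} a nonempty set $C$ if $P_C=(R^*)_C=I$ and $RAP$ is nonsingular. Its \emph{weight} is
\[
w(P,R)=\max\{\|P\|,\|R\|\}=\bigl(1+\max\{\|W\|,\|Z\|\}^2\bigr)^{1/2}.
\]
For a nonzero subspace $\cX\subseteq\mathbb C^n$, define the \emph{sampling constant}
\[
\Gamma(\cX,C)=\sup_{0\ne x\in\cX}\frac{\|x\|}{\|x_C\|}\in[1,\infty].
\]
If $\dim\cX=|C|$ and this constant is finite, then exactly one matrix $P$ has range $\cX$ and $P_C=I$, and $\|P\|=\Gamma(\cX,C)$.

A single subspace always has good coarse points. Let $X$ be a basis matrix of $\cX$, and let $D$ maximize $|\det X_D|$ among sets of size $\dim\cX$. By Cramer's rule, the entries of $XX_D^{-1}$ have modulus at most one, so $\Gamma(\cX,D)\le n$. We call $D$ a \emph{maximal volume set}.

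Additional points improve this bound. We use the following form of restricted invertibility \cite{SS}, \cite[Theorem~3.1]{MSS}. If $Y\in\mathbb C^{n\times d}$ has orthonormal columns and $1\le k<d$, then some set $F$ of $k$ rows satisfies
\begin{equation}\label{eq:RI}
\sigma_k(Y_F)\ge(\sqrt d-\sqrt k)/\sqrt n .
\end{equation}

\begin{lemma}\label{lem:one}
Let $\cX\subseteq\mathbb C^n$ have dimension $a\ge1$, and let $0\le\mu\le n$ be an integer. There is a set $D$ with $|D|\le a+\mu$ and $\Gamma(\cX,D)\le4n/(\mu+1)$.
\end{lemma}
\begin{proof}
If $\mu=0$, take a maximal volume set. If $a+\mu\ge n$, take all points. Otherwise let $[X,Y]$ be unitary with $\range(X)=\cX$. Apply \eqref{eq:RI} with $d=n-a$ and $k=d-\mu$ to get $\sigma_k(Y_F)\ge\mu/(2n)$. Since $X_FX_F^*=I-Y_FY_F^*$, we have $\|X_F\|^2\le1-\mu^2/(4n^2)$. For the complement $D$ of $F$, the identity $X_D^*X_D=I-X_F^*X_F$ gives $\Gamma(\cX,D)\le2n/\mu\le4n/(\mu+1)$.
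\end{proof}

\section{Optimal two-grid theory review}\label{sec:review}
Let $A$ and $M$ be nonsingular, and suppose that
\[
M^{-1}A=V_r\Lambda V_r^{-1},\qquad\Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad|1-\lambda_1|\ge\dots\ge|1-\lambda_n|.
\]
We regard $V_r$ as part of the data. The left eigenvectors are normalized by $V_l^*=V_r^{-1}M^{-1}$, so that $V_l^*AV_r=\Lambda$. For $1\le n_c<n$, let $P_\sharp$ and $R_\sharp^*$ consist of the first $n_c$ columns of $V_r$ and $V_l$. Write $\Pi_\sharp$ and $E_\sharp$ for the resulting operators in \eqref{eq:E}, and put
\[
\cP=\range(P_\sharp),\qquad\cR=\range(R_\sharp^*),\qquad q=|1-\lambda_{n_c+1}|.
\]
The \emph{energy norm} is
\[
\|x\|_N=\bigl\||\Lambda|^{1/2}V_r^{-1}x\bigr\|.
\]
It equals the $A$-norm when $A$ and $M$ are HPD and $V_r^*MV_r=I$. By \cite[Theorem~5.1]{Ali} and \cite[Theorems~3.3 and~3.5]{KSW}, we have $\rho(E_\sharp)=\|E_\sharp\|_N=q$, and no pair with $n_c$ coarse variables gives a smaller value of $\|E\|_N$.

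A nonsymmetric iteration may converge quickly without being a contraction. To include such iterations in our lower bounds, we use the \emph{accumulated error}
\[
\tau(E)=\sum_{k\ge0}\|E^k\|_N\in[1,\infty].
\]
If $\|E\|_N<1$, then $\tau(E)\le1/(1-\|E\|_N)$. If $\tau(E)$ is finite, then the Neumann series gives
\begin{equation}\label{eq:neumann}
\tau(E)\ge\|(I-E)^{-1}\|_N .
\end{equation}

In the HPD case $\cP=\cR$, and a maximal volume set gives an optimal classical pair with entries of modulus at most one. In general, the same bound on the entries holds if $P$ and $R$ may use different sets of coarse points. The bounds below therefore measure the cost of sharing $C$.

\section{Common coarse points for two subspaces}\label{sec:subspaces}
In this section, $\cP$ and $\cR$ are any subspaces of $\mathbb C^n$ of dimension $n_c$. Let $\theta_1,\dots,\theta_{n_c}$ be their principal angles, and define
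\[
\cV=\prod_{i=1}^{n_c}\sec\theta_i,\qquad\Gamma(C)=\max\{\Gamma(\cP,C),\Gamma(\cR,C)\}.
\]

\subsection{An upper bound}
The first lemma shows that $j-1$ additional points replace $\cV$ by its $j$th root. Another $2\mu$ points reduce the dependence on $n$.

\begin{lemma}\label{lem:two}
Suppose that $\cV<\infty$. Let $j\ge1$ and $\mu\ge0$ be integers such that $p=j-1+2\mu$ satisfies $p\le\min\{n_c,n-n_c\}$. Then some set $C$ with $|C|=n_c+p$ has
\[
\Gamma(C)\le\frac{66\,n^2}{j(\mu+1)}\,\cV^{1/j}.
\]
\end{lemma}
\begin{proof}
Let $X$ and $Y$ be orthonormal basis matrices of $\cP$ and $\cR$. Sums over $B$ will run over the sets of size $n_c$ for which $X_B$ and $Y_B$ are both invertible. With $\omega(B)=|\det X_B|\,|\det Y_B|$, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\sum_B\omega(B)\ge|\det(Y^*X)|=1/\cV .
\end{equation}

For $0\le a\le n_c$, let $\pi_a(B)$ be the product of the $a$ largest singular values of $X_B^{-1}$, and define $\pi'_a(B)$ in the same way from $Y_B^{-1}$. The number $|\det X_B|^2\pi_a(B)^2$ is a product of $n_c-a$ eigenvalues of $X_BX_B^*$. It is therefore at most the sum of the principal minors of that order. Each index set of size $n_c-a$ lies in at most $\binom{n-n_c+a}{a}$ sets $B$. The principal minors of order $n_c-a$ of the projection $XX^*$ sum to $\binom{n_c}{a}$. Hence
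\[
\sum_B|\det X_B|^2\pi_a(B)^2\le\binom{n-n_c+a}{a}\binom{n_c}{a}\le\binom na^2,
\]
and the same bound holds for $Y$.

Let $\pi(B)$ be the product of the $j$ largest singular values of $\diag(X_B^{-1},Y_B^{-1})$; note that $j\le2n_c$. It equals $\pi_a(B)\pi'_{a'}(B)$ for some $a+a'=j$. The Cauchy--Schwarz inequality now yields
\[
\sum_B\omega(B)\pi(B)\le\sum_{a+a'=j}\binom na\binom n{a'}=\binom{2n}{j}\le\Bigl(\frac{2en}{j}\Bigr)^j .
\]
By \eqref{eq:CB}, some $B$ has $\pi(B)\le s^j$, where $s=(2en/j)\cV^{1/j}\ge1$. For this $B$, the matrices $X_B$ and $Y_B$ together have at most $j-1$ singular values below $1/s$.

It remains to control these directions. Let $\cX\subseteq\cP$ be the image under $X$ of the span of the right singular vectors of $X_B$ with singular value below $1/s$. Lemma~\ref{lem:one} gives a set $D$ with $|D|\le\dim\cX+\mu$ and $\|u\|\le\gamma\|u_D\|$ on $\cX$, where $\gamma=4n/(\mu+1)\ge1$. If $\cX=\{0\}$, take $D=\emptyset$. Write $x\in\cP$ as $u+v$ with $u\in\cX$ and $v\perp\cX$. The vectors $u_B$ and $v_B$ are orthogonal, so
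\[
\|v\|\le s\|v_B\|\le s\|x_B\|,\qquad\|u\|\le\gamma(\|x_D\|+\|v\|).
\]
Thus $\Gamma(\cP,B\cup D)\le s+\gamma(1+s)\le3\gamma s$. Construct $D'$ for $\cR$ in the same way. The set $B\cup D\cup D'$ has at most $n_c+p$ points, and enlarging it cannot increase a sampling constant. Since $24e<66$, the bound follows.
\end{proof}

\subsection{Chains}\label{sec:chains}
Fix $t>0$, integers $m\ge1$ and $\ell\ge2$, and real orthogonal matrices $O_i=[Q_i,U_i]$, $i=1,\dots,\ell$, with $Q_i,U_i\in\mathbb R^{2m\times m}$. Divide $n=2m\ell$ points into $\ell$ blocks of size $2m$. The associated \emph{chain} is the pair of subspaces
\begin{equation}\label{eq:chain}
\cR=\bigl\{(Q_ic_i)_{i=1}^{\ell}\bigr\},\qquad
\cP=\bigl\{(Q_ic_i+tU_ic_{i-1})_{i=1}^{\ell}\bigr\},
\end{equation}
where $c_1,\dots,c_\ell$ range over $\mathbb C^m$ and $c_0=0$. Both have dimension $m\ell$.

Let $Q=\diag(Q_iQ_i^T)$. Let $J$ have the block $tU_iQ_{i-1}^T$ in position $(i,i-1)$ for $2\le i\le\ell$, and zero blocks elsewhere. Then
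\begin{equation}\label{eq:QJ}
JQ=J,\qquad QJ=0,\qquad J^2=0,\qquad\|J\|=t .
\end{equation}
The matrix $Q$ is the orthogonal projection onto $\cR$. The matrix $Q+J$ is the projection onto $\cP$ along $\cR^\perp$, and $\|Q+J\|=\sqrt{1+t^2}$. The tangents of the nonzero principal angles are the nonzero singular values of $J$. There are $m(\ell-1)$ of them, all equal to $t$.

Call a set $C_i$ of $m$ points in block $i$ \emph{admissible} if $(Q_i)_{C_i}$ is invertible, and in that case put
\[
H_i=H_i(C_i)=(Q_i)_{C_i}^{-1}(U_i)_{C_i}.
\]

\begin{lemma}\label{lem:chain}
Let $1\le d\le m$, and suppose that $\sigma_d(H_\ell\cdots H_2)\ge\sigma$ for all admissible $C_2,\dots,C_\ell$. Then $\Gamma(C)\ge t^{\ell-1}\sigma$ for every set $C$ with $|C|<m\ell+d$.
\end{lemma}
\begin{proof}
We may assume that $\Gamma(\cR,C)<\infty$. Then $C$ contains an admissible set $C_i$ in each block, and at most $d-1$ further points. Given $c_1\in\mathbb C^m$, put $c_i=-tH_ic_{i-1}$ for $i\ge2$, and let $x\in\cP$ be the corresponding vector in \eqref{eq:chain}. It depends linearly on $c_1$ and vanishes on $C_2,\dots,C_\ell$.

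By hypothesis, $\|c_\ell\|\ge t^{\ell-1}\sigma\|c_1\|$ on a $d$-dimensional space of vectors $c_1$. This space contains a nonzero $c_1$ for which $x$ also vanishes at the further points. For this choice, $\|x_C\|\le\|Q_1c_1\|=\|c_1\|$ and $\|x\|\ge\|c_\ell\|$.
\end{proof}

For $m=1$ and $O_i=2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, every $H_i$ is $\pm1$, and the lemma gives growth when $t>1$. For small $t$, the matrices $H_i$ have to supply the growth themselves, whichever points are chosen. The next lemma shows that random blocks do so. We give up $b-1$ growing directions in exchange for a moment of order $2b^2$, which is high enough to pay for all choices of points.

\begin{lemma}\label{lem:random}
Let $d,b\ge1$ and $m>d+3b$ be integers, and put
\begin{equation}\label{eq:g}
g=2^{-m/b^2}\Bigl(\frac{m-d-3b}{d+3b}\Bigr)^{1/2}.
\end{equation}
For every $\ell\ge2$ there are real orthogonal matrices $O_1,\dots,O_\ell$ such that
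\[
\sigma_d(H_\ell\cdots H_2)\ge m^{-1/2}g^{\ell-1}
\]
for all admissible $C_2,\dots,C_\ell$.
\end{lemma}
\begin{proof}
Choose the $O_i$ independently from Haar measure. Almost surely, all sets of $m$ points in a block are admissible and all $H_i$ are invertible. Fix $C_2,\dots,C_\ell$. The matrix $H_i$ depends only on the row space of $(O_i)_{C_i}$, which is uniformly distributed. Therefore $\Phi=H_\ell\cdots H_2$ has the law of
\[
G_\ell^{-1}G'_\ell\cdots G_2^{-1}G'_2,
\]
where the $G_i$ and $G'_i$ are independent real $m\times m$ standard Gaussian matrices.

\emph{Triangular factors.} For an invertible matrix $X$, let $r_k(X)>0$ be the $k$th diagonal entry of the triangular factor in its QR factorization. If $\Theta$ is the orthogonal factor of $X$, then $r_k(YX)=r_k(Y\Theta)r_k(X)$. If $Y$ is independent of $X$ and its law is invariant under right multiplication by orthogonal matrices, then $Y\Theta$ has the law of $Y$ and is independent of $X$. A Gaussian matrix $G$ and its inverse both have this invariance.

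Gram--Schmidt on the columns of $G$ shows that the $r_k(G)^2$ are independent with laws $\chi^2_{m-k+1}$. Gram--Schmidt on the rows, starting from the last, writes $G$ as an upper triangular matrix times an orthogonal one, and the squared diagonal entries are independent with laws $\chi^2_k$. Inverting this factorization shows that the $r_k(G^{-1})^{-2}$ are independent with laws $\chi^2_k$.

Put $a=d+b-1$ and $\xi=\prod_{k=d}^{a}r_k(\Phi)^{-2}$. By the above, $\xi$ has the law of a product of $\ell-1$ independent copies of $\prod_{k=d}^a\chi^2_k/\chi^2_{m-k+1}$, with all variables independent. We have
\[
\mathbb E(\chi^2_\nu)^b=\prod_{i=0}^{b-1}(\nu+2i),\qquad
\mathbb E(\chi^2_\nu)^{-b}=\prod_{i=1}^{b}(\nu-2i)^{-1},
\]
the latter for $\nu>2b$. It follows that
\begin{equation}\label{eq:moment}
\mathbb E\,\xi^b\le\Bigl(\frac{d+3b}{m-d-3b}\Bigr)^{b^2(\ell-1)}.
\end{equation}

\emph{Singular values.} Let $\Phi_a$ consist of the first $a$ columns of $\Phi$, and let $S=\Phi_a^T\Phi_a$. The leading principal minor of $S$ of order $k$ is $r_1(\Phi)^2\cdots r_k(\Phi)^2$. By Jacobi's identity for complementary minors, $\xi$ is the trailing principal minor of $S^{-1}$ of order $b$. The law of $\Phi$ is invariant under column permutations, so each of the $\binom ab\le m^b$ principal minors of $S^{-1}$ of order $b$ has the law of $\xi$. Their sum is the $b$th elementary symmetric function of the eigenvalues of $S^{-1}$, and so it is at least
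\[
\prod_{k=d}^a\sigma_k(\Phi_a)^{-2}\ge\sigma_d(\Phi_a)^{-2b}\ge\sigma_d(\Phi)^{-2b}.
\]
Minkowski's inequality gives $\mathbb E\,\sigma_d(\Phi)^{-2b^2}\le m^{b^2}\,\mathbb E\,\xi^b$.

\emph{All choices of points.} There are at most $4^{m(\ell-1)}$ sequences $C_2,\dots,C_\ell$. By \eqref{eq:moment} and \eqref{eq:g},
\[
\mathbb E\sum_{C_2,\dots,C_\ell}\sigma_d(H_\ell\cdots H_2)^{-2b^2}\le m^{b^2}g^{-2b^2(\ell-1)}.
\]
For some realization the sum, and hence each of its terms, is at most the right-hand side.
\end{proof}

\begin{corollary}\label{cor:chains}
Let $t>0$, $\ell\ge2$ and $\nu\ge1$, and choose parameters in one of two ways:
\begin{enumerate}
\item[(a)] $m=d=1$ and $g=1$;
\item[(b)] $m$, $d$ and $g$ as in Lemma~\ref{lem:random}.
\end{enumerate}
There is a direct sum of $\nu$ copies of a chain, with $n=2n_c=2m\ell\nu$, such that
\begin{equation}\label{eq:L}
\Gamma(C)\ge L:=m^{-1/2}(tg)^{\ell-1}\qquad\text{whenever }|C|<n_c+\nu d .
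\end{equation}
\end{corollary}
\begin{proof}
Use the chain described after Lemma~\ref{lem:chain} in case (a), and the chain from Lemma~\ref{lem:random} in case (b). One of the copies contains fewer than $m\ell+d$ points of $C$. Apply Lemma~\ref{lem:chain} to that copy.
\end{proof}

\section{Classical AMG theory for non-HPD problems}\label{sec:main}
We first turn Lemma~\ref{lem:two} into a two-grid method for a general relaxation. Additional coarse points require additional columns in $P$ and $R^*$, and in the nonsymmetric setting an enlarged coarse space can make convergence worse. We choose the new columns to be compatible in the sense of \cite{SM}, so that $\Pi$ remains orthogonal in the energy inner product.

\begin{theorem}[Upper bound]\label{thm:upper}
In the setting of Section~\ref{sec:review}, assume that $q<1$ and that $\cV<\infty$ for the optimal spaces $\cP$ and $\cR$. Put $\kappa=\max\{\cond(V_r),\cond(V_l)\}$, and let $j$, $\mu$ and $p$ be as in Lemma~\ref{lem:two}. Then there is a pair $(P,R)$, classical on a set of $n_c+p$ points, with
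\[
\|E\|_N\le q,\qquad
w(P,R)\le\frac{400\,\kappa}{\sqrt{1-q}}\cdot\frac{n^2}{j(\mu+1)}\,\cV^{1/j}.
\]
\end{theorem}
\begin{proof}
Take $C$ from Lemma~\ref{lem:two}. If $p=0$, use the classical bases of $\cP$ and $\cR$. Suppose that $p\ge1$. Write $V_r=[P_\sharp,V_2]$, $V_l=[R_\sharp^*,V_2']$ and $\Lambda=\diag(\Lambda_1,\Lambda_2)$, and put
\[
B=V_2|\Lambda_2|^{-1/2},\qquad B'=V_2'\Lambda_2^{-*}|\Lambda_2|^{1/2}.
\]
For a matrix $G\in\mathbb C^{(n-n_c)\times p}$ with orthonormal columns, consider
\[
\widetilde P=[P_\sharp,BG],\qquad\widetilde R^*=[R_\sharp^*,B'G].
\]
With $T=|\Lambda|^{1/2}V_r^{-1}$, we have
\[
T\widetilde P=\diag(|\Lambda_1|^{1/2},G),\qquad
\widetilde RAT^{-1}=\diag(\Lambda_1|\Lambda_1|^{-1/2},G^*).
\]
Thus $\widetilde RA\widetilde P=\diag(\Lambda_1,I)$ is nonsingular, and
\[
TET^{-1}=\diag\bigl(0,(I-GG^*)(I-\Lambda_2)\bigr).
\]
Hence $\|E\|_N\le q$ for every $G$. Since $E$ is unchanged by changes of coarse basis, it suffices to choose $G$ so that both enlarged spaces have small sampling constants on $C$.

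The vectors supported on $C$ and orthogonal to $\cP$ form a space of dimension $p$. Let $Y$ be an orthonormal basis matrix of it, and define $Y'$ in the same way from $\cR$. For $y\perp\cP$ we have $\|V_2^*y\|=\|V_r^*y\|$. The diagonal entries of $\Lambda_2$ have modulus in $[1-q,1+q]$. Therefore
\[
\sigma_p(B^*Y)\ge\frac{\sigma_n(V_r)}{\sqrt{1+q}},\qquad\|B\|\le\frac{\|V_r\|}{\sqrt{1-q}},
\]
and the same bounds hold for $B'$, $Y'$ and $V_l$.

Let $f_i$ and $f_i'$, $i=1,\dots,p$, be principal vectors of $\range(B^*Y)$ and $\range(B'^*Y')$. Take the columns of $G$ to be $(f_i+f_i')/\|f_i+f_i'\|$. They are orthonormal, and the principal angles between $\range(G)$ and either space are at most $\pi/4$. Thus $\sigma_p(Y^*BG)\ge\sigma_p(B^*Y)/\sqrt2$, and
\[
\frac{\|B\|}{\sigma_p(Y^*BG)}\le h:=\frac{2\kappa}{\sqrt{1-q}}.
\]

Now let $x=x_0+BGc$ with $x_0\in\cP$. Then $Y^*BGc=Y^*x$ and $\|Y^*x\|\le\|x_C\|$, so $\|BGc\|\le h\|x_C\|$. It follows that $\|x_0\|\le\Gamma(C)(1+h)\|x_C\|$, and hence $\Gamma(\range(\widetilde P),C)\le3h\Gamma(C)$. The same argument applies to $\widetilde R^*$. Both ranges have dimension $|C|$, so their classical bases have norm at most $3h\Gamma(C)$. Lemma~\ref{lem:two} completes the proof.
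\end{proof}

For the lower bound, take a direct sum of chains from Corollary~\ref{cor:chains}, with the matrices $Q$ and $J$ of Section~\ref{sec:chains}. For $0<\delta<1$, define
\begin{equation}\label{eq:A}
A_0=\delta Q+(I-Q),\qquad A=(I+J)A_0(I-J)=I-(1-\delta)(Q+J),\qquad M=2I .
\end{equation}
The two expressions for $A$ agree by \eqref{eq:QJ}, which also gives $(I+J)^{-1}=I-J$. The matrix $A$ is real and block bidiagonal. It is similar to the symmetric positive definite matrix $A_0$, and $\|A-A_0\|\le t$.

We take $V_r=(I+J)\Theta$, where $\Theta$ is orthogonal and its first $n_c$ columns span $\cR$. The optimal spaces are then the spaces $\cP$ and $\cR$ of the chains, and
\begin{equation}\label{eq:data}
\Lambda=\tfrac12\diag(\delta I,I),\qquad q=\tfrac12,\qquad\Pi_\sharp=Q+J,\qquad\cond(V_r)\le(1+t)^2 .
\end{equation}
For $0\le s\le1$, put
\[
\|x\|_s=\|A_0^s(I-J)x\|,\qquad\tau_s(E)=\sum_{k\ge0}\|E^k\|_s .
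\]
The norm $\|\cdot\|_{1/2}$ is a multiple of the energy norm, so $\tau_{1/2}=\tau$. The norms $\|x\|_0$ and $\|x\|_1=\|(I-J)Ax\|$ are within a factor $1+t$ of the error norm $\|x\|$ and the residual norm $\|Ax\|$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $A$ and $M$ be given by \eqref{eq:A}, and let $L$ be given by \eqref{eq:L}. Let $(P,R)$ be any pair that is classical on a set $C$ with $|C|<n_c+\nu d$, and put $w=w(P,R)$. Then
\begin{equation}\label{eq:lower}
w\,\tau(E)\ge\frac{\min\{L,\delta^{-1/2}\}}{2(1+t)},\qquad
w\max\{\tau_0(E),\tau_1(E)\}\ge\frac{\min\{L,\delta^{-1}\}}{2(1+t)}.
\end{equation}
Moreover, if $w\le L/2$, then for every $B\in\mathbb C^{n\times n}$ in place of $M^{-1}$,
\begin{equation}\label{eq:anyM}
\max\bigl\{\|(I-\Pi)(I-BA)\|_{1/2},\ \|(I-BA)(I-\Pi)\|_{1/2}\bigr\}\ge1-2(1+t)\,w\sqrt\delta\,\|B\|.
\end{equation}
\end{theorem}
\begin{proof}
If $w>L/2$, then \eqref{eq:lower} follows from $\tau_s\ge1$. Assume that $w\le L/2$. Fix $s\in[0,1]$ and factor
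\[
A=T'T,\qquad T=A_0^s(I-J),\qquad T'=(I+J)A_0^{1-s}.
\]
Both factors have norm at most $1+t$. Conjugation by $T$ turns the operator norm $\|\cdot\|_s$ into the spectral norm, and it turns $\Pi$ and $I-BA$ into
\[
\widehat\Pi=TP(RAP)^{-1}RT',\qquad\widehat S=I-TBT'.
\]
Let $\Sigma$ be the map $x\mapsto x_C$. In the ordering \eqref{eq:classical}, $I-P\Sigma=\left[\begin{smallmatrix}I&-W\\0&0\end{smallmatrix}\right]$, so $\|I-P\Sigma\|\le w$. Likewise $\|I-R^*\Sigma\|\le w$. By \eqref{eq:L}, one of $\cP$ and $\cR$ contains a unit vector $x$ with $\|x_C\|\le1/L$.

\emph{Case 1: $x\in\cP$.} Put $y=(I-P\Sigma)^*x$. Then
\[
y^*P=0,\qquad\|y\|\le w,\qquad|y^*x|=|1-x^*Px_C|\ge\tfrac12 .
\]
Let $z=T^{-*}y$. Since $x=(I+J)Qx$, we have $Tx=\delta^sQx$. The identity $y^*x=z^*Tx$ therefore gives $\|z\|\ge\delta^{-s}/2$. Also $z^*\widehat\Pi=0$, and so
\[
z^*\bigl(I-(I-\widehat\Pi)\widehat S\bigr)=z^*(I-\widehat S)=y^*BT'.
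\]
Consequently
\begin{equation}\label{eq:case1}
\sigma_n\bigl(I-(I-\widehat\Pi)\widehat S\bigr)\le2(1+t)\,w\,\delta^s\|B\|.
\end{equation}

\emph{Case 2: $x\in\cR$.} Put $y=(I-R^*\Sigma)^*x$. As before, $Ry=0$, $\|y\|\le w$ and $|x^*y|\ge1/2$. Let $z=(T')^{-1}y$. Since $x^*J=0$, we have $x^*T'=\delta^{1-s}x^*$, and thus $\|z\|\ge\delta^{s-1}/2$. Also $\widehat\Pi z=0$, and so $\bigl(I-\widehat S(I-\widehat\Pi)\bigr)z=TBy$. Consequently
\begin{equation}\label{eq:case2}
\sigma_n\bigl(I-\widehat S(I-\widehat\Pi)\bigr)\le2(1+t)\,w\,\delta^{1-s}\|B\|.
\end{equation}

Every matrix $X$ satisfies $\|X\|\ge1-\sigma_n(I-X)$, so the choice $s=1/2$ proves \eqref{eq:anyM}.

Now let $B=I/2$. Then $\widehat S=I-A_0/2$ has condition number at most two, and it conjugates the matrix in \eqref{eq:case2} to the one in \eqref{eq:case1}. Hence $\sigma_n(I-TET^{-1})$ is at most $2(1+t)w\delta^s$ in Case~1, and at most $2(1+t)w\delta^{1-s}$ in Case~2. As in \eqref{eq:neumann}, $\tau_s(E)$ is at least the reciprocal of this singular value. The choice $s=1/2$ gives the first bound in \eqref{eq:lower}. For the second, take $s=1$ in Case~1 and $s=0$ in Case~2.
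\end{proof}

We now compare the two theorems on a common class of problems. For $K\ge1$, let $\mathcal A_K$ consist of all problems in the setting of Section~\ref{sec:review}, of any even size $n$, such that
\[
M=2I,\qquad n_c=n/2,\qquad q\le\tfrac12,\qquad\|\Pi_\sharp\|\le K,\qquad\cond(V_r)\le2K^2 .
\]
Every such problem has $\tau(E_\sharp)\le2$. Define
\[
\beta_K(\eps)=\sup_{\mathcal A_K}\ \inf\bigl\{w(P,R)\,\tau(E):\ (P,R)\text{ is classical on some }C,\ |C|\le(1+\eps)n_c\bigr\}.
\]

\begin{theorem}[Cost of a common splitting]\label{thm:main}
For $K\ge1$ and $0<\eps\le1/4$,
\begin{equation}\label{eq:mainup}
\beta_K(\eps)\le2\cdot10^4\,\eps^{-3}K^{1/\eps+6}.
\end{equation}
For every $K>1$,
\begin{equation}\label{eq:mainlow}
\liminf_{\eps\to0}\eps\log\beta_K(\eps)\ge\max\Bigl\{\frac{\log K}{e},\ \log\sqrt{K^2-1}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Because $M$ is scalar, $\Pi_\sharp$ is the projection onto $\cP$ along $\cR^\perp$. Its norm is the secant of the largest principal angle, so $\cV\le K^{n_c}$. Also $\cond(V_l)=\cond(V_r)\le2K^2$. Put
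\[
p=\lfloor\eps n_c\rfloor,\qquad\mu=\lfloor\eps(p+1)\rfloor,\qquad j=p+1-2\mu .
\]
Then $p+1>\eps n/2$, $j\ge(1-2\eps)(p+1)>0$ and $\mu+1>\eps(p+1)$. Hence
\[
\frac{n^2}{j(\mu+1)}\le\frac8{\eps^3},\qquad\frac{n_c}{j}\le\frac1{\eps(1-2\eps)}\le\frac1\eps+4 .
\]
Theorem~\ref{thm:upper} gives a classical pair with $\tau(E)\le2$ and $w\le6400\sqrt2\,\eps^{-3}K^{1/\eps+6}$. This proves \eqref{eq:mainup}.

For the lower bound, put $t=\sqrt{K^2-1}$. Since $(1+t)^2\le2K^2$, the problems \eqref{eq:A} belong to $\mathcal A_K$ by \eqref{eq:data}. Fix parameters $m$, $d$ and $g$ in Corollary~\ref{cor:chains} with $tg>1$. For small $\eps$, let
\[
\ell=\lceil d/(\eps m)\rceil-1,\qquad\delta=L^{-2},
\]
and let $\nu$ be arbitrary. Then $\eps n_c=\eps m\ell\nu<\nu d$, so Theorem~\ref{thm:lower} gives $\beta_K(\eps)\ge L/(2(1+t))$. Therefore
\begin{equation}\label{eq:rate}
\liminf_{\eps\to0}\eps\log\beta_K(\eps)\ge\frac dm\log(tg).
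\end{equation}
This also holds when $tg\le1$, because $\beta_K\ge1$. Choice (a) of the corollary gives the bound $\log t$.

In choice (b), fix $0<x<1$, take $d=\lceil xm\rceil$ and $b=\lceil m^{2/3}\rceil$, and let $m\to\infty$. Then $g\to\sqrt{(1-x)/x}$. With $u=t^2$, the right-hand side of \eqref{eq:rate} tends to
\[
\psi(x)=\frac x2\log\frac{u(1-x)}{x}.
\]
It remains to find $x$ with $2e\,\psi(x)\ge\log(1+u)=2\log K$. If $u\ge3/2$, take $x=1/e$. Then $2e\,\psi(x)=\log((e-1)u)\ge\log(1+u)$. If $u<3/2$, take $x=u/(u+e)$. Since $u<e^2-2e$, we have $(1+u/e)^2\le1+u$, and so
\[
2e\,\psi(x)=\frac{u}{1+u/e}\ge\frac{u}{\sqrt{1+u}}\ge\log(1+u).\qedhere
\]
\end{proof}

The same estimates determine how many additional points are needed to recover the polynomial bound that the HPD case has with none.

\begin{corollary}[Polynomial weights]\label{cor:poly}
Fix $K>1$ and $\alpha>2$. For every problem in $\mathcal A_K$ of sufficiently large size $n$, some classical pair on $n_c+O(n/\log n)$ points satisfies $w\,\tau(E)\le n^\alpha$. For infinitely many $n$, there is a problem in $\mathcal A_K$ with bandwidth $O(1)$ and $\cond(A)=O(n^{2\alpha})$ for which this inequality requires $n_c+\Omega(n/\log n)$ points. The constants depend only on $K$ and $\alpha$.
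\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\mu=0$ and $j=\lceil n_c\log K/((\alpha-2)\log n)\rceil$. Then $\cV^{1/j}\le n^{\alpha-2}$ and $w\,\tau(E)=O(n^\alpha/j)$, which is at most $n^\alpha$ for large $n$.

Conversely, put $t=\sqrt{K^2-1}$ and fix parameters with $tg>1$; the preceding proof shows that they exist. For large $\ell$, let $\delta=L^{-2}$, and let $\nu\ge1$ be the largest integer for which $n=2m\ell\nu$ satisfies $n^\alpha<L/(2(1+t))$. Then $L\le2(1+t)(2n)^\alpha$. Hence $n\to\infty$, $\ell=O(\log n)$, and $\cond(A)\le(1+t)^4L^2=O(n^{2\alpha})$. By Theorem~\ref{thm:lower}, at least $\nu d=dn/(2m\ell)$ additional points are needed.
\end{proof}

\begin{remark}[Nearly symmetric problems]
As $K\to1$, the matrices \eqref{eq:A} satisfy $\|A-A_0\|\to0$ and $\cond(V_r)\to1$, while $\|A_0\|=1$. For $A_0$, maximal volume sets in the individual blocks give an optimal classical pair with $w\le2m$, for every $\ell$. For $A$, take $\nu=1$, $tg>1$ and $\delta=L^{-2}$. Then every classical pair on $n_c$ points has $w\,\tau(E)\ge e^{cn}$ for large $n$, with $c=c(K)>0$. If $\tau(E)$ stays bounded, some individual entry of $W$ or $Z$ is therefore exponentially large.
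\end{remark}

\begin{remark}[Other norms and relaxations]
The Gram matrix of $\|\cdot\|_{1/2}$ is the matrix geometric mean of those of $\|\cdot\|_0$ and $\|\cdot\|_1$, and $(A^*A)^{1/2}$ is the geometric mean of $I$ and $A^*A$. By monotonicity of this mean, $\|\cdot\|_{1/2}$ is within a factor $1+t$ of the $\sqrt{A^*A}$-norm used in \cite{MS}. The first bound in \eqref{eq:lower} thus holds in that norm after division by $(1+t)^2$. In \eqref{eq:anyM}, the matrix $B$ may be singular and may depend on $C$, so $F$-relaxation is included.
\end{remark}

\section{Examples}\label{sec:examples}
The following examples are exact calculations. They show which features of the theorems are needed.

\subsection{Pairwise aggregation}
In choice (a) of Corollary~\ref{cor:chains}, each chain contributes to $A$ the diagonal and subdiagonal blocks
\[
\frac12\begin{bmatrix}1+\delta&\delta-1\\ \delta-1&1+\delta\end{bmatrix}
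\qquad\text{and}\qquad
\frac{t(1-\delta)}2\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.
\]
There are at most four nonzeros in a row, and $M=2I$ is damped Jacobi relaxation. The optimal restriction sums the residual over pairs. Take $t=2$, $\ell=21$, $\nu=1$ and $\delta=2^{-40}$. Then $n=42$, $\|\Pi_\sharp\|=\sqrt5$ and $\tau(E_\sharp)=2$. Yet every classical pair on at most $21$ points has $w\,\tau(E)\ge2^{20}/6>10^5$.

This family also shows that $\cV^{1/j}$ in Theorem~\ref{thm:upper} cannot be replaced by $\cV^{\eta/j}$ for any fixed $\eta<1$. Take $j=\nu$, $\mu=0$ and $\delta=L^{-2}$, so that $\cV^{1/j}=(1+t^2)^{(\ell-1)/2}$. For fixed $\ell$ and $\nu$ and $t\to\infty$, the modified theorem would give $w=O(t^{2+\eta(\ell-1)})$ with $\tau(E)\le2$. Theorem~\ref{thm:lower} gives $w=\Omega(t^{\ell-2})$, a contradiction once $\ell$ is large.

\subsection{Spectral radius, error and residual}\label{sec:radius}
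For the problems \eqref{eq:A}, let $P$ be the classical basis of $\cP$ on a maximal volume set, and let $R=P^*$. Then $w\le n$ and $RAP=\delta P^*P$. Since
\[
I-M^{-1}A=\tfrac12I+\tfrac12(1-\delta)(Q+J),
\]
the operator $E$ annihilates $\cP$, and $E-I/2$ maps into $\cP$. Thus $E^2=E/2$ and $\rho(E)=1/2$, in agreement with the known spectral radius for Galerkin spectral coarse spaces; see \cite{CV}. The rate of \cite{Ali} is therefore attained in classical form with entries of modulus at most one. However, $\tau(E)=1+2\|E\|_N$. For $\nu=1$, $tg>1$ and $\delta=L^{-2}$, Theorem~\ref{thm:lower} shows that the first cycle amplifies some error exponentially in the energy norm.

The error and residual norms can each be controlled separately. For the pair just described, $A\Pi A^{-1}$ is the orthogonal projection onto $\cP$, and $\|AEA^{-1}\|=1/2$. If instead $P=R^*$ is the classical basis of $\cR$ on a maximal volume set, then $\Pi=Q$ and $E=\tfrac12(I-Q+(1-\delta)J)$. In that case $E^2=E/2$ and $\|E\|\le\tfrac12\sqrt{1+t^2}$. So the second bound in \eqref{eq:lower} needs both norms. These are the two quantities monitored in the experiments of \cite{Ali}.

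\subsection{Kaczmarz relaxation}
The hypothesis $\cV<\infty$ is automatic for scalar $M$, but it can fail for other relaxations. Let
\[
A=\begin{bmatrix}0&0&1&0\\0&0&0&1\\1&0&0&0\\1&1&0&0\end{bmatrix}.
\]
One Kaczmarz sweep has the error propagator $\tfrac12(e_2-e_1)e_2^T$, which is diagonalizable with eigenvalues $1/2,0,0,0$. For $n_c=1$ the optimal method is exact. Its interpolation is a multiple of $e_2-e_1$, and its restriction is a multiple of $e_2^TA^{-1}=(e_4-e_3)^T$. The supports are disjoint, so this pair has no classical form on a common coarse point.

\section{Conclusion}\label{sec:conc}
The optimal convergence factor extends from HPD to nonsymmetric problems, but its realization in the energy norm by a single C/F splitting with moderate weights does not. On the class $\mathcal A_K$ with $K>1$ and a fraction $\eps$ of additional coarse points, the worst-case cost is $K^{\Theta(1/\eps)}$ as $\eps\to0$, with asymptotic constants between $1/e$ and $1$. The two bounds on the exponent agree in the limit $K\to\infty$. A gap between a classical solver and the optimal rate in norm may thus come from the shared splitting, in which case separate coarse points for interpolation and restriction remove the obstruction.

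We have not determined the exact exponent for fixed $K$. Our upper bound does not produce sparse transfer operators, and our examples are constructed matrices. Whether standard discretizations of differential equations show the same behavior remains open.

\end{document}
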